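# One sketch is enough for approximating regularized determinants to relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric positive semidefinite. We show that $\det(A+I)$ can be approximated to relative accuracy from a single batch of matrix-vector products, and that adaptive algorithms save at most a constant factor in the worst case. Suppose that the eigenvalues of $A$ are bounded by $\lambda_1\ge\lambda_2\ge\cdots$ and that $0<\varepsilon\le1$. Up to absolute multiplicative and additive constants, additive error $\varepsilon$ in $\log\det(A+I)$ with probability $2/3$ costs
$$\min_k\Big\{k+\varepsilon^{-2}\sum_{i>k}\min(\lambda_i,1)^2\Big\}$$
products, with or without adaptivity. The estimator uses no Lanczos quadrature. It averages a Gaussian integral identity over the span of a sketch, and it comes with a computable error bound. For much larger errors adaptivity is essential: on $n\times n$ matrices of norm at most one, a single batch needs order $n$ products even for error $n^{0.99}$.

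## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD) and accessible through matrix-vector products (matvecs). We want to approximate
$$\log\det(A+I),$$
a basic quantity in Gaussian process regression and Bayesian inverse problems. We count both matvecs and *passes*. A pass is a batch of matvecs whose inputs are all chosen before any of their outputs is seen. Passes matter when every access to $A$ requires recomputing a kernel matrix, or when the products are computed offline.

With one pass, one can replace $A$ by a low-rank approximation $B$ [18], at the price of ignoring the tail of the spectrum. To recover the tail, one writes
$$\log\det(A+I)=\log\det(B+I)+\operatorname{tr}\log M,\qquad M:=(B+I)^{-1/2}(A+I)(B+I)^{-1/2},$$
and applies stochastic Lanczos quadrature [21] to the last term [23]. Cortinovis and Toni [3] take a Nyström approximation as $B$ and use a single Gaussian probe vector. Given $B$, and with exact quadratic forms, their *one-sample* strategy has root mean square error $\sqrt2\,\|\log M\|_F$. Every Lanczos step for that probe costs another pass.

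We show that the tail can be recovered from the first pass. For a symmetric $\ell\times\ell$ matrix $W$, let
$$Z(W):=\int e^{-u^TWu/2}\,d\sigma(u),$$
where $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb R^\ell$. Let $\Omega\in\mathbb R^{n\times\ell}$ have independent standard Gaussian entries. For each unit vector $u$, the vector $\Omega u$ is standard Gaussian, so
$$\mathbb E\,Z(\Omega^TA\Omega)=\det(A+I)^{-1/2}.\tag{1.1}$$
For an SPSD matrix $B$ independent of $\Omega$, we propose the approximation
$$\log\det(A+I)\approx\widehat L:=\log\det(B+I)-2\log\frac{Z(\Omega^TA\Omega)}{Z(\Omega^TB\Omega)}.\tag{spherical}$$
The product $A\Omega$ does not depend on $B$, so it can be computed in the pass that builds $B$.

The analysis is governed by the effective dimension
$$d(A):=\|p(A)\|_F^2,\qquad p(x):=\frac{x}{1+x}.$$
This is at most the usual effective dimension $\operatorname{tr}p(A)$, and at most $\operatorname{rank}A$.

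### 1.1. Contributions

Our main result, Theorem 5.2, concerns the SPSD matrices whose $i$th largest eigenvalue is at most $\lambda_i$, for an arbitrary sequence $\lambda_1\ge\dots\ge\lambda_n\ge0$. For $0<\varepsilon\le1$, the worst-case cost of approximating $\det(A+I)$ within a factor $e^{\pm\varepsilon}$, with probability $2/3$, is
$$q_*(\lambda,\varepsilon):=\min_{0\le k\le n}\Big\{k+\frac1{\varepsilon^2}\sum_{i>k}\min(\lambda_i,1)^2\Big\}\tag{1.2}$$
matvecs, up to absolute multiplicative and additive constants. The upper bound uses one pass, and the lower bound holds for all adaptive algorithms. No logarithm or condition number appears.

The theorem also covers $\operatorname{tr}f(A)$ for every function of the form
$$f(x)=\int_{[0,1]}\frac{x}{1+tx}\,d\nu(t),\qquad\nu\text{ a probability measure}.\tag{1.3}$$
By Löwner's theorem [1], these are the operator monotone functions on $(-1,\infty)$ with $f(0)=0$ and $f'(0)=1$. They include $\log(1+x)$, $x/(1+x)$ and $x$.

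We also prove the following.

- The estimator in (1.1) has minimum variance among unbiased estimators based on $\Omega^TA\Omega$. Its relative variance has a sharp transition at $\ell=d(A)$, whatever the spectrum.
- Once $\ell$ is a large multiple of $1+d(A)$, (spherical) has error $O(\|\log M\|_F/\sqrt\ell)$ with constant probability for the Nyström preconditioner. This is a factor of order $\sqrt\ell$ below the one-sample error for the same preconditioner.
- The sketch can certify that it is large enough, and then provides an error bound.
- Some restriction on $\varepsilon$ is necessary. For $0\preceq A\preceq I$ and fixed $\eta\in(0,1)$, one pass needs order $n$ matvecs to reach error $n^{1-\eta}$.

### 1.2. Relation with existing literature

For the trace itself, optimal one-pass estimators are known [8, 14, 17]. They rely on linearity. For $\operatorname{tr}f(A)$, the closest method is FlexTrace [13], which corrects funNyström [18] within one pass. It is biased for the logarithm, and its mean square error bound involves the nuclear norm of the low-rank residual. Our bounds involve the Frobenius norm divided by $\sqrt\ell$. The variance-reduced methods of [3, 18, 23] need further passes. The lower bounds for spectral sums in [5] concern errors of order $\|f(A)\|_F$, where polynomial degree is the obstacle.

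Several of our ingredients come from other fields. With one vector, (1.1) is the pseudofermion identity of lattice field theory [22]. The function $Z$ is the normalizing constant of the Bingham distribution [10], and its asymptotics are studied in [7]. When $A$ is a multiple of the identity, the normalized estimator is the likelihood ratio of a spiked covariance model. In that case its second moment and threshold appear in [15, 16], and our calculation extends the one in [16].

Recovering spectral information from a random compression is also the purpose of Girko's G-estimators [6], of the moment estimators of [9], and of the asymptotic equivalents of [12]. To our knowledge, these works do not give a one-pass log-determinant estimator with the optimal error.

Our adaptive lower bound uses the Gaussian conditioning argument of [8, 19] on all spectral scales at once. The one-pass lower bound uses moment matching, which Yang [24] used to prove nearly quadratic sketching lower bounds for Schatten norms.

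### 1.3. Outline

Section 2 analyzes the estimator without a preconditioner, and Section 3 adds one. Section 4 gives the algorithm and its error control. Section 5 proves optimality.

We work in exact arithmetic. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\|X\|_{L^2}:=(\mathbb EX^2)^{1/2}$. We repeatedly use that $\|g(A)-g(B)\|_F\le\|A-B\|_F$ for SPSD $A,B$ when $g$ is $1$-Lipschitz on $[0,\infty)$ [1].

## 2. Analysis of the estimator without preconditioning

For $0\preceq P\prec I$, let $A=P(I-P)^{-1}$, so that $P=p(A)$. Define
$$y_P(x):=\det(A+I)^{1/2}e^{-x^TAx/2},\qquad Y(P):=\int y_P(\Omega u)\,d\sigma(u).$$
Thus $Y(p(A))$ is $Z(\Omega^TA\Omega)$ divided by its mean, and $Y(0)=1$.

**Lemma 2.1.** *For unit vectors $u,v$ and $z=(u^Tv)^2$,*
$$\mathbb E\big[y_P(\Omega u)\,y_Q(\Omega v)\big]=\det(I-zPQ)^{-1/2}.\tag{2.1}$$

*Proof.* Write $P=p(A)$, $Q=p(B)$ and $\rho=u^Tv$. The vectors $x=\Omega u$ and $x'=\Omega v$ are jointly Gaussian, each standard, with cross-covariance $\rho I$. Hence
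$$\mathbb E\,e^{-(x^TAx+x'^TBx')/2}=\det\begin{bmatrix}I+A&\rho A\\ \rho B&I+B\end{bmatrix}^{-1/2}.$$
The block determinant equals $\det(I+A)\det(I+B)\det(I-\rho^2PQ)$. ∎

The integrals converge locally uniformly for symmetric $P,Q$ near this domain, so (2.1) may be differentiated in $P$ and $Q$.

Assume $\ell\ge3$. If $u,v$ are independent with law $\sigma$, then $z$ has the $\mathrm{Beta}(\frac12,\frac{\ell-1}2)$ distribution. We will use
$$\mathbb E(1-z)^{-s/2}\le\Big(1-\frac{s}{\ell-2}\Big)^{-1/2},\qquad0\le s<\ell-2.\tag{2.2}$$
To see this, let $b=(\ell-1)/2$ and let $\psi$ be the digamma function. The logarithm of the left side is $\int_{b-s/2}^b(\psi(x+\frac12)-\psi(x))\,dx$. By concavity of $\psi$, the integrand is at most $\frac12(\psi(x+\frac12)-\psi(x-\frac12))=1/(2x-1)$. Integrating gives (2.2).

**Theorem 2.2.** *Let $A$ be SPSD, $d=d(A)$ and $Y=Y(p(A))$. If $d<\ell-2$, then*
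$$\frac d{2\ell}\le\operatorname{Var}Y\le\Big(1-\frac d{\ell-2}\Big)^{-1/2}-1.$$
*Consider any sequence of SPSD matrices with $\ell\to\infty$ and $d/\ell\to\theta\in[0,\infty)$. If $\theta<1$, then $\mathbb EY^2\to(1-\theta)^{-1/2}$. If $\theta>1$, then*
$$\mathbb EY^2\ge\exp\big(\tfrac\ell2(\theta-1-\log\theta)-o(\ell)\big).$$

*Proof.* For $a,z\in[0,1]$ we have $(1-z)^a\le1-az\le e^{-az}$. Applied to the eigenvalues of $P^2$, this gives
$$e^{z\|P\|_F^2/2}\le\det(I-zP^2)^{-1/2}\le(1-z)^{-\|P\|_F^2/2}.\tag{2.3}$$
By Lemma 2.1, $\mathbb Ee^{zd/2}\le\mathbb EY^2\le\mathbb E(1-z)^{-d/2}$. The variance bounds follow from $\mathbb EY=1$, $\mathbb Ez=1/\ell$ and (2.2).

For $\theta<1$, the matching lower limit follows from Fatou's lemma, since $\ell z$ converges in distribution to $\chi_1^2$. For $\theta>1$, restrict $\mathbb Ee^{zd/2}$ to an interval of length $1/\ell$ around $z=1-1/\theta$. There the density of $z$ is $\theta^{-\ell/2}e^{o(\ell)}$, which gives the claim. ∎

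No other unbiased estimator based on the same compression avoids this transition.

**Proposition 2.3.** *Let $n\ge\ell$, and suppose that $\mathbb E\,T(\Omega^TA\Omega)=\det(A+I)^{-1/2}$ for every SPSD $A\in\mathbb R^{n\times n}$. Then $\operatorname{Var}T(\Omega^TA\Omega)\ge\operatorname{Var}Z(\Omega^TA\Omega)$ for every such $A$.*

*Proof.* The law of $W=\Omega^TA\Omega$ is invariant under orthogonal conjugation. Averaging $T$ over conjugations preserves its mean and does not increase its variance. We may therefore assume that $T$, like $Z$, depends only on the eigenvalues of $W$.

Take $A=\Sigma\oplus0$, with $\Sigma$ positive definite of order $r\le\ell$. The nonzero eigenvalues of $W$ are those of an $r\times r$ Wishart matrix with $\ell$ degrees of freedom and covariance $\Sigma$. As $\Sigma$ varies, these laws form a full exponential family, which is complete. Since $T-Z$ has mean zero for every $\Sigma$, it vanishes almost everywhere.

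Thus $T(W)=Z(W)$ almost surely if $\operatorname{rank}A\le\ell$. For larger rank, $W$ has a density on the positive definite cone, and the case $r=\ell$ gives the same conclusion. ∎

**Remark 2.4.** Evaluating $Z$ requires only the eigenvalues $w_j$ of $W$ and a scalar integral. Polar coordinates give
$$\int_0^\infty t^{\ell/2-1}Z(tW)e^{-\zeta t}\,dt=\Gamma(\ell/2)\det(\zeta I+W/2)^{-1/2}.$$
Laplace inversion yields the classical formula (see [10, 15])
$$Z(W)=\frac{\Gamma(\ell/2)}{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}e^\zeta\prod_{j=1}^\ell(\zeta+w_j/2)^{-1/2}\,d\zeta,\qquad\gamma>-\min_jw_j/2.$$

## 3. Using a low-rank preconditioner

In this section $A$ and $B$ are fixed SPSD matrices and $\ell\ge20$. The error of (spherical) is
$$\widehat L-\log\det(A+I)=-2\log\frac{Y(p(A))}{Y(p(B))}.\tag{3.1}$$
We must show that the fluctuations of the numerator and the denominator cancel when $B$ is close to $A$.

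### 3.1. Analysis of the spherical strategy

Let $\mathcal K$ be the convex set of matrices with $0\preceq P\prec I$ and $\|P\|_F^2\le\ell/4$.

**Lemma 3.1.** *For $P\in\mathcal K$ and symmetric $E,F$, the directional derivatives of $Y$ satisfy*
$$\|\partial_EY(P)\|_{L^2}\le\frac{3\|E\|_F}{2\sqrt\ell},\qquad\|\partial_E\partial_FY(P)\|_{L^2}\le\frac{C\|E\|_F\|F\|_F}{\ell}.$$
*Consequently, for $P,Q\in\mathcal K$,*
$$\|Y(P)-Y(Q)\|_{L^2}\le\frac{3\|P-Q\|_F}{2\sqrt\ell}.\tag{3.2}$$

*Proof.* Normalize $\|E\|_F=\|F\|_F=1$. Put $G=(I-zP^2)^{-1}$, so that $\|G\|_2\le(1-z)^{-1}$. Differentiating (2.1) once in each argument and using (2.3) gives
$$\begin{aligned}\mathbb E(\partial_EY(P))^2&=\mathbb E\Big[\det(I-zP^2)^{-1/2}\Big(\frac z2\operatorname{tr}(GEGE)+\frac{z^2}4\big(\operatorname{tr}(GEP)\big)^2\Big)\Big]\\&\le\mathbb E\Big[(1-z)^{-\ell/8-2}\Big(\frac z2+\frac{\ell z^2}{16}\Big)\Big].\end{aligned}$$
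By (2.2), the weight $(1-z)^{-\ell/8-2}$ has mean at most $\sqrt2$. After reweighting by it, $z$ again has a Beta distribution, with first two moments $1/h$ and $3/(h(h+2))$, where $h=3\ell/4-4\ge0.55\,\ell$. The last expectation is therefore at most
$$\sqrt2\Big(\frac1{2h}+\frac{3\ell}{16h^2}\Big)\le\frac9{4\ell}.$$
This proves the first bound. Integrating it along a segment gives (3.2).

For the second derivative, fix $z\in(0,1)$ and set
$$r=\frac z{1-z},\qquad R=\frac1{4\max(\sqrt r,\,r\sqrt\ell)}.$$
Let $P'=P+s_1E+s_2F$ and $P''=P+s_3E+s_4F$, with complex $|s_i|\le R/2$. Then
$$\det(I-zP'P'')=\det(I-zP^2)\det(I-\Delta),\qquad\Delta:=zG(P'P''-P^2).$$
The nuclear norm of $\Delta$ is at most $r(R\sqrt\ell+R^2)<1/2$. Hence
$$\det(I-\Delta)^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}\Delta^j}{2j}\Big)$$
is analytic on this polydisc and has modulus at most $\sqrt2$. Apply Cauchy's estimate to $\partial_{s_1}\partial_{s_2}\partial_{s_3}\partial_{s_4}$ at zero. Together with (2.1) and (2.3), it gives
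$$\mathbb E(\partial_E\partial_FY(P))^2\le C\,\mathbb E\big[(1-z)^{-\ell/8}(r^2+\ell^2r^4)\big].$$
For $j\in\{2,4\}$, with $\mathrm B$ the Beta function,
$$\mathbb E\big[(1-z)^{-\ell/8}r^j\big]=\frac{\mathrm B(\frac12+j,\frac{3\ell}8-\frac12-j)}{\mathrm B(\frac12,\frac{\ell-1}2)}\le C\ell^{-j}.$$
The second bound follows. ∎

**Theorem 3.2.** *Let $A,B$ be SPSD, $\ell\ge20$ and $0<\delta<1$. With probability at least $1-\delta-9(d(A)+d(B))/\ell$,*
$$\big|\widehat L-\log\det(A+I)\big|\le\frac{6\,\|(A+I)^{-1}-(B+I)^{-1}\|_F}{\sqrt{\delta\ell}}\le\frac{6\,\|A-B\|_F}{\sqrt{\delta\ell}}.$$

*Proof.* We may assume that $P=p(A)$ and $Q=p(B)$ lie in $\mathcal K$, since otherwise the stated probability is negative. By (3.2) and Chebyshev's inequality, $\mathbb P(Y(P)<1/2)\le9d(A)/\ell$, and likewise for $Q$.

When both values are at least $1/2$, the modulus of (3.1) is at most $4|Y(P)-Y(Q)|$. Apply (3.2) and Chebyshev's inequality once more, noting that $P-Q=(B+I)^{-1}-(A+I)^{-1}$. The last inequality holds because $p$ is $1$-Lipschitz. ∎

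### 3.2. Comparison with the one-sample strategy

Let $B$ be a Nyström approximation, as in [3]. Then $0\preceq B\preceq A$, so $d(B)\le d(A)$ and $M\succeq I$. Moreover,
$$\|(B+I)^{-1}-(A+I)^{-1}\|_F=\|(B+I)^{-1/2}(I-M^{-1})(B+I)^{-1/2}\|_F\le\|\log M\|_F,$$
because $0\le1-1/x\le\log x$ for $x\ge1$. Theorem 3.2 therefore gives error at most $6\|\log M\|_F/\sqrt{\delta\ell}$, with probability at least $1-\delta-18d(A)/\ell$.

Up to a constant, this is the accuracy of $\ell$ exact quadratic forms with $\log M$. Lanczos quadrature with $m$ steps would spend $m\ell$ matvecs and $m$ additional passes to approximate them.

### 3.3. Other regularization parameters and matrix functions

The same sketch applies to $tA$ and $tB$ for every $t\in[0,1]$. Let $\widehat L(t)$ be the resulting estimate of $L(t):=\log\det(tA+I)$. Since $L'(t)=\operatorname{tr}(A(I+tA)^{-1})$, for $f$ as in (1.3) we use
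$$\operatorname{tr}f(A)=\int L'\,d\nu\approx\int\widehat L'\,d\nu.\tag{3.3}$$
We first control the denominators uniformly in $t$.

**Lemma 3.3.** *If $d(A)\le\ell/4$, then $\mathbb E\sup_{0\le t\le1}|Y(p(tA))-1|^2\le Cd(A)/\ell$.*

*Proof.* By rotational invariance, take $A=\operatorname{diag}(a_i)$. Write $P_t=p(tA)$ and $t_j=2^{-j}$ for $j\ge0$. Obtain $S_j$ from $P_1$ by setting to zero the entries with $t_ja_i\le1$.

For fixed $u$, the function $y_{P_1}(\Omega u)$ is a product of independent factors of mean one, one for each row of $\Omega$. Thus $Y(S_j)$ is the conditional expectation of $Y(P_1)$ given the rows with $t_ja_i>1$. These sets of rows are nested, so Doob's inequality and (3.2) give
$$\mathbb E\sup_j|Y(S_j)-1|^2\le9d(A)/\ell.$$

Let $s_j^2=\sum_i\min\{t_ja_i,(t_ja_i)^{-1}\}^2$. Comparing entries shows that $\|P_{t_j}-S_j\|_F\le s_j$, and that $t\|\dot P_t\|_F\le2s_j$ on $[t_{j+1},t_j]$. On this interval,
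$$|Y(P_t)-Y(S_j)|\le|Y(P_{t_j})-Y(S_j)|+\int_{t_{j+1}}^{t_j}|\partial_{\dot P_s}Y(P_s)|\,ds.$$
By Lemma 3.1, the right side has second moment at most $Cs_j^2/\ell$. Bound the supremum over $j$ of these squares by their sum. Summing geometric series gives
$$\sum_js_j^2\le\frac83\sum_i\min(a_i,1)^2\le\frac{32}3d(A),$$
which completes the proof. ∎

**Theorem 3.4.** *Let $A,B$ be SPSD, $\ell\ge20$ and $0<\delta<1$, and let $\nu$ be a probability measure on $[0,1]$. With probability at least $1-\delta-C(d(A)+d(B))/\ell$,*
$$\int|\widehat L'-L'|\,d\nu\le\frac{C\|A-B\|_F}{\sqrt{\delta\ell}}.$$

*Proof.* We may again assume $d(A),d(B)\le\ell/4$. Put
$$P_t=p(tA),\quad Q_t=p(tB),\quad U(t)=Y(P_t),\quad V(t)=Y(Q_t),\quad D=U-V,$$
and let $\beta=\|A-B\|_F$. The function $x\mapsto x/(1+tx)^2$ is $1$-Lipschitz on $[0,\infty)$. We have
$$\|P_t-Q_t\|_F\le t\beta,\qquad\|\dot P_t-\dot Q_t\|_F\le\beta,\qquad t\|\dot Q_t\|_F\le\sqrt{d(B)}.$$
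Write
$$D'=\partial_{\dot P_t-\dot Q_t}Y(P_t)+\big(\partial_{\dot Q_t}Y(P_t)-\partial_{\dot Q_t}Y(Q_t)\big).$$
Lemma 3.1 then gives
$$\|D'(t)\|_{L^2}\le\frac{C\beta}{\sqrt\ell},\qquad\|D(t)\|_{L^2}\le\frac{Ct\beta}{\sqrt\ell},\qquad\|tV'(t)\|_{L^2}^2\le\frac{Cd(B)}\ell.$$

By Lemma 3.3 and Markov's inequality, outside an event of probability $C(d(A)+d(B))/\ell$ we have $U,V\ge1/2$ on $[0,1]$ and $\int(tV')^2d\nu\le1$. In that case (3.1) yields
$$|\widehat L'-L'|=2\Big|\frac{D'}U-\frac{V'D}{UV}\Big|\le4|D'|+8|V'D|.$$
Since $D(0)=0$, the Cauchy–Schwarz inequality bounds the integral of the right side by
$$4\Big(\int(D')^2d\nu\Big)^{1/2}+8\Big(\int_{(0,1]}(D/t)^2d\nu\Big)^{1/2}.$$
This quantity has second moment at most $C\beta^2/\ell$, and Markov's inequality concludes the proof. ∎

Theorem 3.4 bounds the error of (3.3). Taking $\nu$ to be Lebesgue measure also bounds $\sup_t|\widehat L(t)-L(t)|$. One sketch thus serves for $\log\det(A+\mu I)$ at all $\mu\ge1$ simultaneously.

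## 4. The algorithm and its error control

To make $\|A-B\|_F$ comparable to the best low-rank error, we use a two-sided sketch. Let $k\ge1$ with $4k+3\le n$, and let $\Phi\in\mathbb R^{n\times(2k+1)}$ and $\Psi\in\mathbb R^{n\times(4k+3)}$ be independent standard Gaussian matrices. Let $U$ be an orthonormal basis of the range of $A\Phi$, and set $\widetilde A=U(\Psi^TU)^\dagger(A\Psi)^T$. By [20, Theorem 4.3],
$$\mathbb E\|A-\widetilde A\|_F^2\le4\tau_k^2,\qquad\tau_k^2:=\sum_{i>k}\lambda_i(A)^2.$$
Let $B$ be the positive part of $(\widetilde A+\widetilde A^T)/2$. This is the Frobenius projection of $\widetilde A$ onto the SPSD cone, so
$$\mathbb E\|A-B\|_F^2\le4\tau_k^2,\qquad d(B)\le\operatorname{rank}B\le4k+2.\tag{4.1}$$

**Algorithm 1 (spherical log-determinant estimator).**

*Input:* an SPSD matrix $A$, a rank $k$ as above, $\ell\ge20$, and $\delta\in(0,1)$.

1. Draw independent standard Gaussian matrices $\Phi,\Psi,\Omega$. Compute $A[\Phi,\Psi,\Omega]$ in one pass of $6k+4+\ell$ matvecs.
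2. Form $B$ in factored form and compute $\widehat L$ by (spherical).
3. Set $\widehat\beta=2\|(A-B)\Omega\|_F/\sqrt\ell$ and $\widehat d=(\sqrt{d(B)}+\widehat\beta)^2$.
4. Return $\widehat L$. If $9(\widehat d+d(B))\le\delta\ell$, also report the error bound $6\widehat\beta/\sqrt{\delta\ell}$.

The test in step 4 costs no matvecs, and it is valid without any assumption on spectral decay.

**Proposition 4.1.** *For every SPSD $A$, the probability that Algorithm 1 reports an incorrect error bound is at most $2\delta+e^{-\ell/8}$. If $\ell\ge C(k+\tau_k^2)/\delta^2$, it reports a bound with probability at least $1-\delta$.*

*Proof.* Condition on $B$ and put $\beta=\|A-B\|_F$. For nonnegative weights $c_i$ and independent standard Gaussians $g_i$, [11, Lemma 1] gives
$$\mathbb P\Big(\sum_ic_i(g_i^2-1)\le-2\|c\|_2\sqrt x\Big)\le e^{-x}.$$
The variable $\|(A-B)\Omega\|_F^2/\ell$ has the form $\sum_ic_ig_i^2$, with $\sum_ic_i=\beta^2$ and $\|c\|_2\le\beta^2/\sqrt\ell$. Taking $x=\ell/8$ shows that $\mathbb P(\widehat\beta<\beta)\le e^{-\ell/8}$.

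If $\widehat\beta\ge\beta$, then $\widehat d\ge d(A)$, because $\|p(A)-p(B)\|_F\le\beta$. Suppose first that $9(d(A)+d(B))>\delta\ell$. Then a bound is reported only if $\widehat\beta<\beta$. In the opposite case, Theorem 3.2 bounds the error by $6\beta/\sqrt{\delta\ell}$ with probability at least $1-2\delta$. This proves the first claim.

By (4.1), $\mathbb E[\widehat d+d(B)]\le C(k+\tau_k^2)$. Markov's inequality gives the second claim. ∎

## 5. Optimality and the role of adaptivity

Fix $\lambda_1\ge\dots\ge\lambda_n\ge0$ and a function $f$ of the form (1.3). Let $\mathcal A(\lambda)$ be the set of SPSD matrices with $\lambda_i(A)\le\lambda_i$ for all $i$. An algorithm has *accuracy $\varepsilon$* if, for every $A\in\mathcal A(\lambda)$, its output is within $\varepsilon$ of $\operatorname{tr}f(A)$ with probability at least $2/3$.

Let $N_{\rm ad}$ be the least number of matvecs with which a randomized adaptive algorithm achieves accuracy $\varepsilon$. Let $N_1$ be the same quantity for one-pass algorithms.

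### 5.1. One pass is optimal for errors at most one

We use the Gaussian orthogonal ensemble (GOE) of order $N$, with density proportional to $e^{-N\|X\|_F^2/4}$ on symmetric matrices. It satisfies $\mathbb P(\|X\|_2>3)\le2e^{-N/4}$ [4]. The Gaussian Poincaré inequality gives $\operatorname{Var}F(X)\le\frac2N\mathbb E\|\nabla F\|_F^2$.

**Lemma 5.1.** *There is an absolute integer $K$ with the following property. If an adaptive algorithm achieves accuracy $\varepsilon$ with $q\ge1$ matvecs, then*
$$\sum_{i\ge2Kq}\min(\lambda_i,1)^2\le C\varepsilon^2q.$$

*Proof.* Put $a_i=\min(\lambda_i,1)$, with $a_i=0$ for $i>n$. For $j\ge0$, let $n_j=2^jKq$ and $b_j=a_{n_{j+1}}$. Keep only the indices $j$ with $b_j>0$. By monotonicity,
$$S^2:=\sum_jn_jb_j^2\ge\frac12\sum_{i\ge2Kq}a_i^2.$$
We may assume $S>0$. Let $X_j$ be independent GOE matrices of order $n_j$, and define
$$A_\pm=\bigoplus_jb_j\Big(\frac12I+\frac{X_j\pm\theta_jI}8\Big)\oplus0,\qquad\theta_j:=\frac{b_j}{10S\sqrt q}\le1.$$
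The blocks fit in dimension $n$ because $n_0+\dots+n_j<n_{j+1}$. If $\|X_j\|_2\le3$ for all $j$, then block $j$ has spectrum in $[0,b_j]$, and the same inequality shows that $A_\pm\in\mathcal A(\lambda)$. For large $K$, this has probability at least $0.99$.

*The signs are hard to distinguish.* Fix the internal randomness of the algorithm. Each matvec gives one query to each block. By Gram–Schmidt, we may assume that the queries to any one block are orthonormal. Conditional on the past, the compression of $X_j$ to the orthogonal complement of its earlier queries keeps its original Gaussian law.

A new query $v$ to block $j$ therefore reveals a Gaussian vector on that complement, with mean $\pm\theta_jv$ and covariance $(I+vv^T)/n_j$. The Kullback–Leibler divergence between the two signs is $n_j\theta_j^2$. By the chain rule, the divergence between the two transcripts is at most $q\sum_jn_j\theta_j^2=1/100$. By Pinsker's inequality, their total variation distance is less than $0.08$.

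*The target values are separated.* By (1.3), $1/4\le f'\le1$ on $[0,1]$. Extend $f$ from $[0,1]$ to $\mathbb R$ along its tangent lines at the endpoints, and let $F_\pm=\operatorname{tr}f(A_\pm)$. Coupling the two signs through the same $X_j$ gives
$$\mathbb EF_+-\mathbb EF_-\ge\frac1{16}\sum_jn_jb_j\theta_j=\frac S{160\sqrt q}=:\Delta.$$
The Poincaré inequality gives
$$\operatorname{Var}F_\pm\le\frac1{32}\sum_jb_j^2\le\frac{S^2}{32Kq}.$$
For large $K$, each $F_\pm$ is thus within $\Delta/4$ of its mean with probability at least $0.99$.

If $\varepsilon<\Delta/4$, comparing the output with the midpoint of the two means identifies either sign with probability at least $2/3-0.02$. This forces a total variation distance above $0.29$, a contradiction. Hence $S\le640\,\varepsilon\sqrt q$. ∎

**Theorem 5.2.** *For every $\lambda$, every $f$ of the form (1.3), and every $0<\varepsilon\le1$,*
$$c\,\big(1+q_*(\lambda,\varepsilon)\big)\le1+N_{\rm ad}\le1+N_1\le C\,\big(1+q_*(\lambda,\varepsilon)\big).$$
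*The matvecs used for the upper bound do not depend on $f$.*

*Proof.* Apply Lemma 5.1 with $q=\max(N_{\rm ad},1)$ and take $k=\min(2Kq,n)$ in (1.2). This gives $q_*\le Cq$, which proves the first inequality. The second is immediate.

For the third, let $k_0$ attain the minimum in (1.2). Since $\varepsilon\le1$,
$$\sum_i\min(\lambda_i,1)^2\le k_0+\sum_{i>k_0}\min(\lambda_i,1)^2\le q_*.$$
Consequently $d(A)\le q_*$ on $\mathcal A(\lambda)$, and at most $q_*$ of the $\lambda_i$ exceed one. Set
$$k=\max\big\{1,\ k_0,\ \#\{i:\lambda_i>1\}\big\}.$$
Then $k\le1+q_*$ and $\tau_k^2\le\varepsilon^2q_*$.

If $4k+3>n$, read all of $A$ in one pass. Otherwise form the sketch of Algorithm 1 and return (3.3). By (4.1), $d(B)\le4k+2$, and $\|A-B\|_F^2\le24\varepsilon^2q_*$ with probability at least $5/6$. Apply Theorem 3.4 with $\delta=1/12$ and with $\ell$ a sufficiently large absolute multiple of $1+q_*$. The error is at most $\varepsilon$ with probability at least $2/3$. ∎

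For example, take $\lambda_i=(D/i)^a$ with $a>1$, $D\ge1$ and $n$ large. Up to constants depending on $a$, the optimal cost is $q_*\asymp D\varepsilon^{-1/a}$. The error formulas in [3, Section 2] give the following costs for the other two strategies, even with an ideal preconditioner and exact quadratic forms.

| Strategy | Matvecs | For $a=2$ |
|---|---|---|
| low-rank | $q_*^{a/(a-1)}$ | $q_*^2$ |
| one-sample | $q_*^{2a/(2a-1)}$ | $q_*^{4/3}$ |
| spherical | $q_*$ | $q_*$ |

### 5.2. When further passes are needed

Now let $f(x)=\log(1+x)$ and $0\preceq A\preceq I$. One Gaussian probe with $O(\log n)$ Lanczos steps gives error $O(\sqrt n)$ with constant probability [2]. One pass needs exponentially more matvecs.

**Theorem 5.3.** *For every $\eta\in(0,1)$ there is $\theta>0$ such that the following holds for all large $n$. No one-pass algorithm with at most $\theta n$ matvecs approximates $\log\det(A+I)$ within $n^{1-\eta}$, with probability at least $2/3$, for every $n\times n$ matrix $0\preceq A\preceq I$.*

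*Proof.* Take $\theta<1/3$ and set $m=\lceil8\log n/\log(1/(3\theta))\rceil$. Let $J$ be binomial with parameters $(m,1/2)$. Let $\mu_0$ and $\mu_1$ be the laws of $J/(10m)$ conditioned on $J$ being even and odd, respectively. The mean value theorem for finite differences gives, for smooth $g$,
$$\int g\,d(\mu_0-\mu_1)=2^{1-m}\Big(\frac{-1}{10m}\Big)^mg^{(m)}(\xi)\quad\text{for some }\xi\in[0,\tfrac1{10}].\tag{5.1}$$
In particular, the two laws have equal moments of all orders below $m$.

Let $X$ be a GOE matrix of order $n$, and let $u_1,\dots,u_n$ be uniform on the unit sphere. Let $a_1,\dots,a_n$ all have law $\mu_0$, or all have law $\mu_1$. Take these variables independent, and put
$$H=3I+X+\sum_{i=1}^na_iu_iu_i^T,\qquad A=H/7.$$
Let $\mathcal E$ be the event that $\|X\|_2\le3$ and $\|\sum_iu_iu_i^T\|_2\le10$. Standard Gaussian norm bounds [4] give $\mathbb P(\mathcal E)\ge1-e^{-cn}$ for large $n$. On $\mathcal E$ we have $0\preceq A\preceq I$. We compare the two ensembles by changing the law of one $a_i$ at a time.

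*The target values are separated.* Let $F=\operatorname{tr}\varphi(H)$, where $\varphi(x)=\log(1+\max(x,0)/7)$. On $\mathcal E$, this equals $\log\det(A+I)$. Since $\varphi$ is $1$-Lipschitz, replacing one pair $(a_i,u_i)$ changes $F$ by at most $1/5$. The Efron–Stein and Poincaré inequalities give $\operatorname{Var}F\le n+2$.

On $\mathcal E$, which does not depend on the $a_i$, the determinant lemma shows that $F$ depends on $a_i$ only through an additive term $\log(1+a_is)$, where
$$s=u_i^T(7I+H-a_iu_iu_i^T)^{-1}u_i\in[\tfrac1{14},\tfrac17].$$
By (5.1),
$$\int\log(1+as)\,d(\mu_1-\mu_0)(a)=2^{1-m}(m-1)!\Big(\frac{s}{10m(1+\xi s)}\Big)^m\ge2000^{-m}.$$
Summing over $i$, the two means of $F$ differ by at least $n(2000^{-m}-e^{-cn})$. For $\theta$ small enough in terms of $\eta$, and $n$ large, this exceeds $n^{1-\eta/2}$. The gap is then much larger than both $\sqrt n$ and $n^{1-\eta}$. An algorithm as in the statement would identify either ensemble with probability $2/3-o(1)$.

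*The sketches are indistinguishable.* Fix the queries, and let $\Pi$ be the orthogonal projector onto their span, of rank $\ell\le\theta n$. The answers are equivalent to
$$\mathcal P(H):=H-(I-\Pi)H(I-\Pi),$$
and $\mathcal P$ is an orthogonal projection for the Frobenius inner product. When we change the law of one $a_i$, the other rank-one terms are independent additive noise. Removing them can only increase the total variation distance.

Let $\Lambda_a$ be the likelihood ratio of $\mathcal P(X+auu^T)$ with respect to $\mathcal P(X)$, averaged over a uniform unit vector $u$. For independent uniform $u,v$, the Gaussian shift formula gives
$$\mathbb E\Lambda_a\Lambda_{a'}=\mathbb Ee^{aa'T},\qquad T=\frac n2\big\langle\mathcal P(uu^T),\mathcal P(vv^T)\big\rangle=\frac n2(u^T\Pi v)\big(u^T(2I-\Pi)v\big).$$
For fixed $x$ we have $\mathbb E(x^Tv)^{2j}\le\|x\|^{2j}(2j/n)^j$. Also,
$$\mathbb E\|\Pi u\|^{2j}=\prod_{i=0}^{j-1}\frac{\ell+2i}{n+2i}\le\gamma_j^j,\qquad\gamma_j:=\min\{1,\theta+2j/n\}.$$
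The Cauchy–Schwarz inequality therefore gives $\mathbb E|T|^j\le(2j)^j\gamma_j^{j/2}$. Expanding the exponential and using the matching moments, we obtain
$$\mathbb E\Big(\int\Lambda_a\,d(\mu_0-\mu_1)(a)\Big)^2\le\sum_{j\ge m}\frac{100^{-j}\,\mathbb E|T|^j}{j!}\le\sum_{j\ge m}2^{-j}\gamma_j^{j/2}\le(3\theta)^{m/2}+2^{1-\theta n}.$$
The last step splits the sum at $j=\theta n$. For large $n$, the right side is at most $2n^{-4}$.

Each change thus costs at most $n^{-2}$ in total variation. The sketches of the two ensembles are within distance $1/n$, which is a contradiction. ∎

The matrices in Theorem 5.3 satisfy $d(A)\le n/4$. In the worst case, a sketch of size proportional to the effective dimension is therefore necessary for every one-pass method, biased or not.

## 6. Conclusions

For additive errors at most one in $\log\det(A+I)$, a single sketch attains the optimal worst-case number of matvecs up to constants, for every bound on the spectral decay. The same holds for all spectral sums of the form (1.3). In this regime a Lanczos probe cannot improve the order of the cost, and the sketch can certify its own log-determinant estimate. With a budget well below the effective dimension, a single probe can be far more accurate than any one-pass method.

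We have not optimized the constants, analyzed rounding errors, or run numerical experiments. The proofs also use the Gaussian distribution of $\Omega$, and we leave open whether sparse or structured sketches admit the same guarantees.
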